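# Internal and Parametric Variance in Value Function Estimation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Markov Processes, Reinforcement Learning, Variance, Plug-in Estimation, Bayesian Estimation

## Abstract

We ask whether the internal variance of a Markov process, that is, the variance of its discounted return, bounds the parametric variance of a value estimate built from $N$ transitions per state. Let $\alpha$ be the discount factor and $H=1/(1-\alpha)$. Under a Dirichlet posterior, the largest possible ratio of the two variances is exactly $(2H-1)/N$, for every $N$. In the classical setting, the largest ratio is $H^2$ for $N=1$, is infinite for $2\le N\le c_0H$, and is $(1+O(\sqrt{H/N}))(2H-1)/N$ for $N\ge C_0H$. Here $c_0$ and $C_0$ are absolute constants. The last bound includes the bias, holds at each state separately, does not depend on the number of states, and only requires the rewards to have finite variance.

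## 1. Introduction

Mannor et al. (2004) separate two variances associated with a Markov Process (MP). The *internal* variance measures how much the return varies from one trajectory to another. The *parametric* variance measures how much an estimated value varies from one data set to another. They set the first aside and approximate the second, obtaining nearly identical classical and Bayesian formulas.

This paper asks whether the first variance controls the second. If the return from a state is nearly predictable, must the empirical model estimate its mean accurately? For an average of $n$ independent trajectories the answer is immediate, since the ratio of the two variances is $1/n$. An empirical model, however, reuses the same data each time it goes around a cycle. We show that the answer is always positive in the Bayesian setting. In the classical setting it is positive with one sample per state, becomes negative with two when the horizon is long, and is positive again once the sample size reaches the order of the horizon.

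The internal variance was computed by Sobel (1982), and Azar et al. (2013) used it to obtain minimax rates. Pananjady and Wainwright (2021) and Li et al. (2024) give instance-dependent bounds for the empirical model, the latter for sample sizes within a logarithmic factor of the horizon. Zurek and Chen (2026) determine the sharp logarithmic factor in the minimax rate. These are high-probability bounds on the largest error over all states. They involve the number of states and the range of the rewards or values, and they do not bound the error at a state by a multiple of that state's internal variance. Exact comparisons with trajectory averages (Grünewälder & Obermayer, 2011) and recursions for the posterior variance (O'Donoghue et al., 2018; Luis et al., 2023) are available for acyclic models. Our bounds allow arbitrary cycles and have no additive term.

Sec. 2 defines the problem and summarizes the results. Sec. 3 treats small samples. Sec. 4 proves the classical bound for large samples, which is the main result, and then the Bayesian bound. Sec. 5 discusses consequences and open questions.

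## 2. The Model

### 2.1. Problem Setup

An MP has $m$ states and a discount factor $\alpha\in(0,1)$. We write
$$H=\frac1{1-\alpha},\qquad \Lambda=\frac{1+\alpha}{1-\alpha}=2H-1 .$$
A transition out of state $i$ is a pair $x=(J,r)$, consisting of the next state and a reward with finite variance. Its law is $P_i$, and $P_i\phi$ is the mean of a function $\phi(x)$. A vector $y$ is identified with the function $x\mapsto y_J$, and $P$ denotes the transition matrix. Trajectories are written $s_0,s_1,\dots$, and $\mathsf E_j$ is expectation over trajectories started at $j$. The return is $Z=\sum_t\alpha^tr_t$ and the value is $Y_j=\mathsf E_jZ$.

In the classical setting we observe $N_i$ draws from each $P_i$, all independent. Their empirical laws $\hat P_i$ define the empirical MP, whose quantities carry hats. Expectation over the data is denoted by $\mathbb E$. We put
$$X^{(p)}=(I-\alpha^pP)^{-1},\qquad X=X^{(1)}.$$

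### 2.2. Comparing the Two Variances

For a transition out of $i$, let $\xi=r+\alpha Y_J-Y_i$. Then $P_i\xi=0$. Let $\sigma_i^2=P_i\xi^2$ and $\hat\xi_i=\hat P_i\xi$. The error $D=\hat Y-Y$ satisfies
$$D_i=\hat\xi_i+\alpha\hat P_iD. \tag{1}$$

Fix an initial state $s$ and let $\mu_i=X^{(2)}_{si}$. Since $Z-Y_s=\sum_t\alpha^t\xi_t$ is a sum of martingale differences, the internal variance is given by Sobel's formula
$$V=\sum_i\mu_i\sigma_i^2 .$$

To leading order, the parametric variance of Mannor et al. (2004) is $\sum_iX_{si}^2\sigma_i^2/N_i$. With $p_t=(P^t)_{si}\le 1$, we have
$$X_{si}^2=\Big(\sum_t\alpha^tp_t\Big)^2\le\sum_t\alpha^{2t}p_t\Big(1+2\sum_{k\ge1}\alpha^k\Big)=\Lambda\mu_i. \tag{2}$$
The approximation therefore predicts a ratio of at most $\Lambda/N$ when every $N_i=N$. For a single state with a random reward, the ratio is exactly $\Lambda/N$.

Let $K(N,\alpha)$ be the supremum of the true ratio $\operatorname{var}(\hat Y_s)/V$ over all finite MPs with $V>0$, when every $N_i=N$. We will prove the following.

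| Samples per state | Worst classical ratio | Reference |
|---|---|---|
| $N=1$ | $K=H^2$ | Prop. 3.1 |
| $2\le N\le c_0H$ | $K=\infty$ | Prop. 3.2 |
| $N\ge C_0H$ | $\Lambda/N\le K\le(1+C\sqrt{H/N})\,\Lambda/N$ | Prop. 4.1 |

The corresponding Bayesian supremum is $\Lambda/N$ for all $N$ (Prop. 4.2). Throughout, $C$ denotes an absolute constant that may change from line to line.

## 3. An Illustration

With one sample per state the empirical MP is deterministic, and its error can be read from a single trajectory.

**Proposition 3.1** *If every $N_i=1$, then $\mathbb ED_s^2\le H^2V$. Moreover, $K(1,\alpha)=H^2$.*

**Proof.** Follow the empirical MP from $s$ until the first time $T$ at which it enters a state already visited, say $s_T=s_{T-k}$. Up to time $T$ no sample is used twice, so this path has the law of a true trajectory stopped by the same rule. Afterwards the last $k$ transitions repeat forever. By Eq. (1),
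$$D_s=\sum_{t<T}\alpha^t\xi_t+\frac{\alpha^k}{1-\alpha^k}\sum_{t=T-k}^{T-1}\alpha^t\xi_t .$$
The first sum has $L^2$ norm at most $\sqrt V$. Since $\alpha^k/(1-\alpha^k)\le\alpha H/k$, the second term is at most $\alpha H(\sum_{t<T}\alpha^{2t}\xi_t^2)^{1/2}$ in absolute value. Its $L^2$ norm is thus at most $\alpha H\sqrt V$. The bound follows from $1+\alpha H=H$.

For sharpness, let $s$ return to itself with probability $p$ and reward 1. Otherwise it moves to an absorbing state, and all other rewards are 0. Then $\operatorname{var}(\hat Y_s)=H^2p(1-p)$, while $V=p+O(p^2)$ as $p\to0$. □

A second sample lets the empirical MP retry a failed passage. If the data also miss the risk involved in retrying, an unlikely passage appears certain.

**Proposition 3.2** *There is an absolute constant $c_0>0$ with the following property. If $2\le N\le c_0H$, then for every $n\ge1$ there is an MP with $12n+2$ states and deterministic rewards in $\{0,1\}$ for which $V>0$ and*
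$$\operatorname{var}(\hat Y_s)\ge2^{n-1}V .$$

**Proof.** The MP consists of an absorbing sink, a goal, and $n$ blocks in series. Each block has a hub and eleven rungs.

- The hub moves to the sink with probability $1/(2N)$, moves to the first rung with probability $1/(2N)$, and otherwise stays where it is.
- Each rung moves forward or back to its hub, with probability $1/2$ each. Moving forward from the last rung leads to the next hub, or to the goal after the last block.
- The goal pays 1 and moves to the sink. All other rewards are 0.

Let $s$ be the first hub. A block is crossed with probability $2^{-11}/(1+2^{-11})$, so $0<V\le\mathsf E_sZ^2\le2^{-11n}$.

The estimate $\hat Y_s$ is a product of $n$ independent copies of $g=\hat{\mathsf E}\,\alpha^T$. Here $T$ is the time to cross a block, and $T=\infty$ if it is not crossed.

The sample at a hub contains a move to the first rung and no move to the sink with probability
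$$\big(1-\tfrac1{2N}\big)^N-\big(1-\tfrac1N\big)^N\ge\tfrac12-e^{-1}>\tfrac18 .$$
At a rung, the empirical forward probability is at least $1/4$ with probability at least $3/4$. This is checked directly for $2\le N\le7$, and follows from symmetry and Chebyshev's inequality for $N\ge8$.

Suppose all twelve events occur. The empirical MP then crosses the block almost surely, after at most $4^{11}$ attempts on average, each of mean length at most $N+11\le7N$. With $c_0=1/(14\cdot4^{11})$, we obtain $g\ge1-\hat{\mathsf E}T/H\ge1/2$. Hence
$$\mathbb Eg^2\ge\tfrac1{32}(3/4)^{11}\ge2^{-10}.$$

Finally, $\hat Y_s=0$ if the first hub has no observed move to its first rung, which happens with probability at least $1/2$. Cauchy–Schwarz gives $(\mathbb E\hat Y_s)^2\le\frac12\mathbb E\hat Y_s^2$. Thus $\operatorname{var}(\hat Y_s)\ge2^{-10n-1}$. □

Both variances are small in this example, but their ratio does not depend on the scale of the reward.

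## 4. Two Approaches

### 4.1. The Classical Approach

In this subsection $N_i\ge N$ for all $i$, and $\theta=H/N$ is smaller than a sufficiently small absolute constant.

The difficulty is that cycles through a state bias its Bellman residual, and these biases can compound along arbitrarily long paths. We will show that cycles also force variance, in an amount sufficient to absorb the bias. Lemma 4.2 establishes this for the cycles of the true MP, and Lemmas 4.3 and 4.4 extend it to those of the empirical MP. We begin with ratios of sample means.

**Lemma 4.1** *Let hats denote means over $n\ge N$ i.i.d. draws of $x$. Let $b(x)\in[1/H,1]$ have mean $\bar b$, let $w(x)$ have mean 0 and variance $\tau^2$, and let $B(x)\ge0$ have mean $\bar B$. Then:*

*i.* $\ \mathbb E(\hat w/\hat b)^2\le(1+C\theta)\,\tau^2/(N\bar b^2)$.

*ii.* $\ |\mathbb E(\hat w/\hat b)|\le C\tau\sqrt{1/\bar b-1}\,/(N\bar b)$.

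*iii.* $\ \mathbb E(\hat B/\hat b)\le\big(1+C/(N\bar b)\big)\bar B/\bar b$.

**Proof.** Index the draws by subscripts. Let $\Sigma=b_3+\dots+b_n$ and $\lambda=(n-2)\bar b$. For $z\in[0,1]$, convexity gives $z^b\le1-b(1-z)$, so $\mathbb Ez^\Sigma\le e^{-\lambda(1-z)}$. Therefore
$$\mathbb E\prod_{l=1}^k\frac1{\Sigma+l}=\int_0^1\mathbb Ez^\Sigma\,\frac{(1-z)^{k-1}}{(k-1)!}\,dz\le\lambda^{-k}.$$
Using $\Sigma\ge1/(2\theta)$, and then $\Sigma^{-1}\le(\Sigma+1)^{-1}+\Sigma^{-2}$, we obtain
$$\mathbb E\Sigma^{-k}\le\frac{1+C\theta}{(n\bar b)^k}\quad(k=2,4),\qquad \mathbb E\Sigma^{-1}\le\frac{1+C/(n\bar b)}{n\bar b}.$$
Part iii follows because $\mathbb E(\hat B/\hat b)\le n\bar B\,\mathbb E\Sigma^{-1}$.

Let $\rho=\mathbb E\,|w|\,|b-\bar b|\le\tau\sqrt{\bar b(1-\bar b)}$. We have $\mathbb E(\hat w/\hat b)=n\mathbb E[w_1/(b_1+b_2+\Sigma)]$, and this expectation vanishes if $b_1$ is replaced by $\bar b$. Its absolute value is thus at most $n\rho\,\mathbb E\Sigma^{-2}$, which gives ii.

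For i, the diagonal terms contribute at most $n\tau^2\mathbb E\Sigma^{-2}$. In $\mathbb E[w_1w_2(b_1+b_2+\Sigma)^{-2}]$, the last factor may be replaced by its mixed difference in $(b_1,b_2)$ about $(\bar b,\bar b)$. This difference is at most $6\Sigma^{-4}|b_1-\bar b||b_2-\bar b|$ in absolute value. The off-diagonal terms therefore contribute at most $6n^2\rho^2\mathbb E\Sigma^{-4}\le C\theta\tau^2/(n\bar b^2)$. □

We apply the lemma one state at a time, as in the absorbing-state argument of Agarwal et al. (2020). Fix $i$, and let $\mathbb E^i$ be expectation given the data at all other states. Let $T_i\ge0$ be the hitting time of $i$, and let $h_j=\hat{\mathsf E}_j\alpha^{T_i}$. Stopping Eq. (1) at $T_i$ gives
$$D=u+D_ih,$$
where the vectors $u$ and $h$ do not depend on the data at $i$. For a transition out of $i$, define
$$b=1-\alpha h_J,\qquad\bar b_i=P_ib,\qquad d_i=\frac{\alpha P_iu}{\bar b_i},\qquad w=\xi+\alpha u_J-bd_i .$$
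Then $b\in[1/H,1]$ and $P_iw=0$. Put $\tau_i^2=P_iw^2$ and $\delta_i=D_i-d_i$. Also let
$$e_i=D_i-\alpha P_iD,\qquad v_i=\operatorname{var}_{P_i}(\alpha D_J).$$
Direct substitution gives
$$\delta_i=\hat w/\hat b,\qquad e_i=\bar b_i\delta_i,\qquad\hat X_{ii}=1/\hat b,\qquad w=\xi+\alpha D_J-D_i+b\delta_i. \tag{3}$$
In particular, by Lemma 4.1,
$$\mathbb E^i\delta_i^2\le\frac{2\tau_i^2}{N\bar b_i^2},\qquad\mathbb E^ie_i^2\le\frac{2\tau_i^2}N. \tag{4}$$

We will work with the sums
$$W=\sum_i\mu_i\,\mathbb E\tau_i^2,\qquad F=\sum_i\mu_i\,\mathbb Ev_i .$$
They are finite, since $D$, $u$ and $d_i$ are bounded by deterministic multiples of $\max_k|\hat\xi_k|$.

The next lemma says that a vector which nearly solves $y=\alpha Py$ cannot be large at frequently revisited states unless it fluctuates. The proof uses the last-exit decomposition familiar from loop-erased walks (Lawler & Limic, 2010).

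**Lemma 4.2** *For every vector $y$,*
$$\sum_i\mu_i\big(X^{(2)}_{ii}-1\big)y_i^2\le2H^2\sum_i\mu_i\Big[\operatorname{var}_{P_i}(\alpha y_J)+\Lambda(y_i-\alpha P_iy)^2\Big].$$

**Proof.** We first prove a statement about killed chains. Let $M$ be a nonnegative matrix with all row sums below 1, and let $G=(I-M)^{-1}$. Let $a_i\ge0$, and let $\psi(i,j)$ satisfy
$$\sum_{t<k}\psi(i_t,i_{t+1})\ge\sum_{t<k}a_{i_t}\qquad\text{whenever }i_k=i_0 .$$
Let $S$ be the sum of $\psi$ over all transitions of the killed chain $M$ started at $s$. We claim that
$$\operatorname{var}(S)\ge\sum_ia_i^2\,G_{si}(G_{ii}-1). \tag{5}$$

We use induction on the number of states. Cutting the trajectory at its last visit to $s$ gives two independent parts.

The first part consists of a geometric number of i.i.d. excursions from $s$, and this number has mean $\lambda=G_{ss}-1$. If $\phi$ is a function of an excursion, its total over the first part has variance $\lambda\,\mathsf E\phi^2+\lambda^2(\mathsf E\phi)^2$. This expression is increasing and superadditive on nonnegative $\phi$. So the first part contributes at least $\sum_ia_i^2\operatorname{var}(\nu_i)$, where $\nu_i$ counts the visits to $i$ strictly before the last visit to $s$.

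We have $\operatorname{var}(\nu_s)=G_{ss}(G_{ss}-1)$. This accounts for the term $i=s$ in Eq. (5), and settles the case of one state. For $i\ne s$, let $f_i$ be the probability of reaching $s$ from $i$, and let $\lambda_i=G_{si}f_i$. The Markov property gives $\mathsf E\nu_i=\lambda_i$ and $\mathsf E\nu_i^2=\lambda_i(2G_{ii}-1)$. With $G'_{ii}=G_{ii}-\lambda_i$, it follows that
$$\operatorname{var}(\nu_i)=\lambda_i(G_{ii}-1)+\lambda_iG'_{ii}.$$

After its first step, the second part follows the chain conditioned never to visit $s$. This is a chain of the same kind on fewer states, and the diagonal of its Green's function is $G'_{ii}$. Its expected number of visits to $i$, averaged over the first step, is $G_{si}-\lambda_i\le G'_{ii}$. We condition on the first step and apply the induction hypothesis. The total coefficient of $a_i^2$ from both parts is then at least
$$\lambda_i(G_{ii}-1)+\lambda_iG'_{ii}+(G_{si}-\lambda_i)(G'_{ii}-1)\ \ge\ G_{si}(G_{ii}-1).$$
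This proves Eq. (5).

Now take $M=\alpha^2P$, let $\varepsilon_i=|y_i-\alpha P_iy|$, and set
$$\psi(i,j)=\varepsilon_i+\big(\alpha P_i|y|-\alpha|y_j|\big)\ \ge\ |y_i|-\alpha|y_j| .$$
The hypothesis holds with $a_i=|y_i|/H$.

The killing time is independent of the underlying trajectory, so the terms in parentheses are martingale differences. Their sum has second moment at most $\sum_i\mu_i\operatorname{var}_{P_i}(\alpha y_J)$. The sum of the remaining terms has second moment at most
$$\sum_{t,t'}\alpha^{|t-t'|}\,\mathsf E_s\big[\alpha^t\varepsilon_{s_t}\,\alpha^{t'}\varepsilon_{s_{t'}}\big]\le\Lambda\sum_i\mu_i\varepsilon_i^2 .$$
Bounding $\operatorname{var}(S)$ by twice the sum of these two moments completes the proof. □

The next lemma replaces empirical transitions by true ones in a discounted sum, even though the summands depend on the data. The price is a slightly weaker discount.

**Lemma 4.3** *Let $\kappa\ge0$, let $\ell_{kj}$ be deterministic linear forms, and let $U$ solve*
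$$U_k=\kappa\hat\xi_k^2+\hat P_k\big[\ell_{kJ}(D)^2+\alpha^3U_J\big].$$
*Suppose there is a constant $L$ such that, for all data and all $i,j$, the vector $h$ associated with $i$ satisfies*
$$\ell_{ij}(h)^2+\hat{\mathsf E}_j\sum_{t<T_i}\alpha^{3(t+1)}\ell_{s_ts_{t+1}}(h)^2\le L(1-\alpha h_j). \tag{6}$$
*Then $\mathbb EU\le X^{(5/2)}g$ entrywise, where*
$$g_k=2\,\mathbb EP_k\big[\ell_{kJ}(D)^2\big]+4\kappa\sigma_k^2/N+CL\theta\,\mathbb E\tau_k^2 .$$

**Proof.** Fix $i$ and condition on the data at the other states. For a transition $x$ out of $i$, define
$$c(x)=1-\hat{\mathsf E}_J\alpha^{3(T_i+1)},$$
$$B_z(x)=\ell_{iJ}(u+zh)^2+\hat{\mathsf E}_J\sum_{t<T_i}\alpha^{3(t+1)}\big[\kappa\hat\xi_{s_t}^2+\ell_{s_ts_{t+1}}(u+zh)^2\big].$$
Neither function depends on the data at $i$. We have $b\le c\le\min(1,3b)$. Write $\bar c=P_ic$ and $\hat c=\hat P_ic$.

Since $\sqrt{B_z}$ is the norm of an affine function of $z$, Eq. (6) gives
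$$\big|\sqrt{B_{D_i}}-\sqrt{B_{d_i}}\big|\le\sqrt{Lb}\,|\delta_i|. \tag{7}$$
Stopping the equation for $U$ at $T_i$ gives
$$\ell_{iJ}(D)^2+\alpha^3U_J=B_{D_i}+(1-c)U_i. \tag{8}$$
Hence $\hat c\,U_i=\kappa\hat\xi_i^2+\hat P_iB_{D_i}$. We bound the two resulting terms of $\bar c\,\mathbb E^iU_i$.

By Cauchy–Schwarz and Lemma 4.1(i), applied to $\xi$ and $c$,
$$\bar c\,\mathbb E^i[\hat\xi_i^2/\hat c]\le2\sigma_i^2/N .$$

For the other term, let $\Gamma=\mathbb E^iP_iB_{D_i}$ and $\Delta=L\bar c\,\mathbb E^i\delta_i^2$. By Eq. (4), $\Delta\le18L\tau_i^2/(N\bar c)$. Minkowski's inequality, Eq. (7) and Lemma 4.1(iii) give
$$\big(\bar c\,\mathbb E^i[\hat P_iB_{D_i}/\hat c]\big)^{1/2}\le\Big(\Big(1+\frac C{N\bar c}\Big)P_iB_{d_i}\Big)^{1/2}+\sqrt\Delta,\qquad(P_iB_{d_i})^{1/2}\le\sqrt\Gamma+\sqrt\Delta .$$
Let $\eta=1/(2H\bar c)\le1/2$. For small $\theta$ we have $C/(N\bar c)\le\eta/4$, so
$$\bar c\,\mathbb E^i[\hat P_iB_{D_i}/\hat c]\le\Big(1+\frac\eta4\Big)\big(\sqrt\Gamma+2\sqrt\Delta\big)^2\le(1+\eta)\Gamma+\frac{C\Delta}\eta .$$
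Since $\Delta/\eta\le36L\theta\tau_i^2$, we conclude that
$$(1-\eta)\bar c\,\mathbb E^iU_i\le\Gamma+2\kappa\sigma_i^2/N+CL\theta\tau_i^2 .$$

Add $(1-\bar c)\mathbb E^iU_i$ to both sides and use Eq. (8). As $1-\eta\bar c=(1+\alpha)/2$, the result is
$$\frac{1+\alpha}2\,\mathbb E^iU_i\le\mathbb E^iP_i\big[\ell_{iJ}(D)^2+\alpha^3U_J\big]+2\kappa\sigma_i^2/N+CL\theta\tau_i^2 .$$
Taking expectations and using $(1+\alpha)/2\ge\max(1/2,\sqrt\alpha)$ gives $\mathbb EU\le g+\alpha^{5/2}P\,\mathbb EU$. Iterating this inequality proves the lemma. □

**Lemma 4.4** *Let $A=\sum_i\mu_i\,\mathbb E\big[d_i^2(1/\bar b_i-1)\big]$. Then*
$$A\le CH^2(F+\theta V+\theta W).$$

**Proof.** By Jensen's inequality, $1/\bar b_i\le\mathbb E^i\hat X_{ii}$. Using $d_i^2\le2D_i^2+2\delta_i^2$, the bound $\hat X_{ii}\le H$, and Eq. (4), we get
$$A\le2\sum_i\mu_i\,\mathbb E\big[D_i^2(\hat X_{ii}-1)\big]+4H^2\theta W .$$
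To separate short cycles from long ones, apply $z\le2z^3+2z(1-z)^2$ with $z=\alpha^t$ to the series $\hat X_{ii}-1=\sum_{t\ge1}\alpha^t(\hat P^t)_{ii}$. This yields
$$D_i^2(\hat X_{ii}-1)\le2D_i^2\big(\hat X^{(3)}_{ii}-1\big)+2\sum_{t\ge1}\alpha^t\,\hat{\mathsf E}_i\big(\alpha^tD_{s_t}-D_i\big)^2. \tag{9}$$
We treat each term with Lemma 4.3. In both cases we use that $\alpha^2\mu P\le\mu$, and hence
$$\mu X^{(5/2)}\le\frac{\mu}{1-\sqrt\alpha}\le2H\mu. \tag{10}$$

*First term.* Fix a state $l$. Take $\kappa=0$ and $\ell_{kj}(y)=\alpha^{3/2}\mathbf 1\{j=l\}\,y_l$. Then $U_l=D_l^2(\hat X^{(3)}_{ll}-1)$. The left side of Eq. (6) is at most
$$\hat{\mathsf E}_j\sum_{t\le T_i}\alpha^t=H(1-\alpha h_j),$$
so we may take $L=H$. Lemma 4.3 gives
$$\mathbb E\big[D_l^2(\hat X^{(3)}_{ll}-1)\big]\le2\big(X^{(2)}_{ll}-1\big)\mathbb ED_l^2+CH\theta\sum_kX^{(5/2)}_{lk}\,\mathbb E\tau_k^2 .$$
Multiply by $\mu_l$ and sum over $l$. Lemma 4.2 with $y=D$, together with Eqs. (4) and (10), bounds the sum by $CH^2(F+\theta W)$.

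*Second term.* Take $\kappa=H$ and $\ell_{kj}(y)=\alpha y_j-y_k$. Under the empirical MP, the process $\alpha^th_{s_t}$ stopped at $T_i$ is a martingale in $[0,1]$ with increments $\alpha^t\ell_{s_ts_{t+1}}(h)$. The left side of Eq. (6) is thus at most $(1-\alpha h_j)^2+h_j(1-h_j)$, so we may take $L=2$.

We have
$$\alpha^tD_{s_t}-D_i=\sum_{q<t}\alpha^q\ell_{s_qs_{q+1}}(D).$$
By Eq. (1), the $q$th summand has conditional mean $-\alpha^q\hat\xi_{s_q}$. Separating this drift from the martingale part, and using $\sum_{t>q}\alpha^t\le H\alpha^q$, bounds the last sum in Eq. (9) by
$$2H\,\hat{\mathsf E}_i\Big[\sum_q\alpha^{3q}\ell_{s_qs_{q+1}}(D)^2+\sum_{q,q'}\alpha^{|q-q'|/2}\,\alpha^{3q/2}|\hat\xi_{s_q}|\,\alpha^{3q'/2}|\hat\xi_{s_{q'}}|\Big].$$
Since $\sum_{k\in\mathbb Z}\alpha^{|k|/2}\le4H$, this is at most $8HU_i$.

Finally, $P_k[\ell_{kJ}(D)^2]=v_k+e_k^2$. Lemma 4.3 and Eqs. (4) and (10) therefore give $\sum_i\mu_i\mathbb EU_i\le CH(F+\theta V+\theta W)$, as required. □

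We can now prove the main result.

**Proposition 4.1** *There are absolute constants $C_0$ and $C$ such that the following holds for every finite MP whose rewards have finite variance, and for every state $s$. If $N_i\ge N\ge C_0H$ for all $i$, then*
$$\mathbb E(\hat Y_s-Y_s)^2\le\Big(1+C\sqrt{H/N}\Big)\,\frac{1+\alpha}{(1-\alpha)N}\;V .$$

**Proof.** The definitions of $e_i$ and $v_i$, followed by Eq. (3), give
$$D_i^2-\alpha^2P_i(D_J^2)+v_i=2D_ie_i-e_i^2=(2\bar b_i-\bar b_i^2)\delta_i^2+2d_i\bar b_i\delta_i .$$
Multiply by $\mu_i$, sum over $i$, and take expectations. Since $\mu(I-\alpha^2P)$ is the unit row vector at $s$, the left side becomes $\mathbb ED_s^2+F$.

For the first term on the right, use Lemma 4.1(i) and $2/\bar b_i-1\le\Lambda$. For the second, Lemma 4.1(ii) and Cauchy–Schwarz give the bound $C\sqrt{AW}/N$. By Lemma 4.4,
$$\mathbb ED_s^2+F\le(1+C\theta)\frac\Lambda NW+C\theta\sqrt{W(F+\theta V+\theta W)}. \tag{11}$$

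Taking standard deviations under $P_i$ in the last identity of Eq. (3) gives $\tau_i\le\sigma_i+\sqrt{v_i}+\sqrt{\bar b_i}\,|\delta_i|$. By Minkowski's inequality and Eq. (4),
$$\sqrt W\le\sqrt V+\sqrt F+\sqrt{2\theta W}. \tag{12}$$

For small $\theta$, Eq. (12) implies $W\le C(V+F)$. Eq. (11) then implies $F\le C\theta(V+F)$, and so $F\le C\theta V$. Returning to Eq. (12), we obtain $W\le(1+C\sqrt\theta)V$. Substituting both bounds in Eq. (11) gives
$$\mathbb ED_s^2\le(1+C\sqrt\theta)\frac\Lambda NV+C\theta^{3/2}V .$$
Since $\theta\le\Lambda/N$, the proposition follows. □

No estimator has a better leading constant. For a single state with Normal rewards of unknown mean, the sample mean is minimax, and the resulting value estimate has mean squared error exactly $\Lambda V/N$. By Prop. 3.2, the required sample size is also of the right order for the empirical model.

### 4.2. The Bayesian Approach

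Suppose now that each state has finitely many possible transitions $(J,r)$. Under the posterior, let the laws $P_i$ be independent Dirichlet vectors, with parameters summing to $N_i$, prior counts included. Thus the rewards are covered by the Dirichlet model, in place of the Normal model of Mannor et al. (2004). Both $Y_s$ and $V$ are now random.

The comparison follows quickly from the Poincaré inequality for the Dirichlet distribution (Shimakura, 1977; Stannat, 2000). It states that if $p$ is Dirichlet with positive parameters summing to $n$, and $\phi$ is smooth, then
$$\operatorname{var}\phi(p)\le\frac1n\,\mathbb E\Big[\sum_xp_x(\partial_x\phi)^2-\Big(\sum_xp_x\partial_x\phi\Big)^2\Big], \tag{13}$$
with equality for linear $\phi$.

**Proposition 4.2** *If $N_i\ge N>0$ for all $i$, then*
$$\operatorname{var}_{post}(Y_s)\le\frac{1+\alpha}{(1-\alpha)N}\;\mathbb E_{post}V .$$
*The constant is attained for every $N$ and $\alpha$.*

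**Proof.** Differentiating the Bellman equation shows that moving $P_i$ toward the point mass at $x$ changes $Y_s$ at the rate $X_{si}\xi(x)$. So when $Y_s$ is viewed as a function of $P_i$, the bracket in Eq. (13) equals $X_{si}^2\sigma_i^2$. The Efron–Stein inequality over the independent rows, followed by Eq. (2), gives
$$\operatorname{var}_{post}(Y_s)\le\mathbb E_{post}\sum_i\frac{X_{si}^2\sigma_i^2}{N_i}\le\frac\Lambda N\,\mathbb E_{post}V .$$
For one state with two possible rewards and $N_1=N$, the value is linear in $P_1$, and each step is an equality. □

By the law of total variance, the parametric part is therefore at most a fraction $\Lambda/(N+\Lambda)$ of the predictive variance of the return.

## 5. Concluding Remarks

Prop. 4.1 gives an exchange rate between transitions and trajectories. When $N$ is large compared with $H$, the empirical model is at least as accurate as the average of $(1-o(1))N/\Lambda$ independent infinite trajectories. This holds from each initial state of every MP, however many states it has. By convexity it also holds for any initial distribution, including the steady-state weighting of Mannor et al. (2004). For rewards in $[0,1]$ we have $V\le H^2/4$, so the mean squared error is at most $(1+o(1))H^3/(2N)$.

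The classical and Bayesian second order formulas nearly coincide, but the exact comparisons differ sharply when $2\le N\le c_0H$. The Bayesian inequality averages both variances over the same models. The classical one compares errors made in the empirical model with the variance of the true model, and the empirical model may often reach states that the true one almost never does. The failure comes from pooling the samples. By Prop. 3.1, averaging the values of $N$ separate one-sample models has mean squared error at most $H^2V$ for every $N$.

We have not optimized $c_0$ and $C_0$, and the proofs leave them far apart. It remains open whether $K(N,\alpha)$ becomes finite at a single critical value of $N(1-\alpha)$ as $\alpha\to1$. Our classical results also assume fixed counts $N_i$, and we do not know their analogue for counts generated by observed trajectories.
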